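\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf On the optimal exponent of\\ piecewise affine system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a piecewise affine (PWA) map with $n$ modes to $N$ data in dimension $d$ by least squares is NP-hard, but takes time polynomial in $N$ when $n$ and $d$ are fixed. This paper determines the degree of that polynomial, including its leading constant. With $P=(n-1)(d+1)$, an enumeration of the classifications of the data solves the problem in $O(N^P)$ operations. We prove that, under the Strong Exponential Time Hypothesis, for every $\epsilon>0$ no algorithm runs in time $O(N^{(1-\epsilon)P})$ once $P$ is large enough and $d\geq2$. Thus the optimal exponent is $(1-o(1))d$ with two modes, and $(3-o(1))n$ with two regressors. The same bound holds for minimizing the number of errors of a binary or multi-class linear classifier.
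\end{abstract}

\section{Introduction}

A piecewise affine (PWA) system selects one of $n$ affine submodels according to the position of its regression vector in $\R^d$. Identifying it from $N$ input-output pairs couples a classification problem with $n$ regression problems, and most practical methods give up global optimality \cite{Paoletti07}. The cost of global optimality was studied by Lauer \cite{Lauer15}. He proved that the problem is NP-hard with two modes, and solved it for fixed $n$ and $d$ by fitting submodels to $O(N^{dn(n-1)/2})$ candidate classifications. For two modes and the squared loss, this takes $O(N^{d+1})$ operations.

These results do not tell whether enumeration is necessary. NP-hardness is compatible with running times such as $N^{d/2}$ or $2^dN$, and it gives no information on the role of $n$ in a fixed dimension.

The closest lower bounds concern binary linear classification. Under the Exponential Time Hypothesis, Giannopoulos, Knauer and Rote \cite{GKR09} obtained a bound $N^{\Omega(d)}$, with an unspecified constant, for the maximum feasible subsystem problem. Munteanu, Omlor and Phillips \cite{MOP26} recently obtained the exponent $d/2$ from the $k$-SUM conjecture. They reach the exponent $d$ by assuming it for another geometric problem, the detection of $d+1$ points on a hyperplane. The factor $2$ is inherent in reductions that spend one parameter per summand, because $k$-SUM can be solved by meeting in the middle. We know of no earlier bound with the right leading constant, for PWA regression or for linear classification, that rests on the hardness of satisfiability.

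Several ingredients of our proof come from earlier work. Williams \cite{Williams18} showed how to pack many Boolean coordinates into a few integers and then enumerate the possible values of a polynomial in these integers. His method and its refinement by Chen \cite{Chen20} require a dimension that grows slowly with $N$. We keep the dimension fixed by packing into number fields from a class field tower, as in the codes of Lenstra \cite{Lenstra86} and Guruswami \cite{Guruswami03}. We also recall, without having been able to check the references, that such towers were used in 2026 for the unit distance problem and then for the problems of \cite{Williams18,Chen20}. No novelty is claimed for their use. Representing an incidence by two nearby points with different labels is a standard device.

\paragraph*{Contribution}
Let $P=(n-1)(d+1)$. For the problem stated in Sect.~\ref{sec:problem}, we prove in Sect.~\ref{sec:hard} that the Strong Exponential Time Hypothesis forces the exponent of $N$ to be at least $(1-o(1))P$ as $P\to\infty$, for all $n\geq2$ and $d\geq2$. The proof has two new steps. The first reduces satisfiability to choosing the diagonal of a matrix so as to make it singular. The second lets almost every parameter of a linear classifier carry one independent choice for this diagonal. Sect.~\ref{sec:exact} records the matching upper bound $O(N^P)$, which follows from a classical technique. In particular, the exponent of the two-mode algorithm of \cite{Lauer15} is asymptotically optimal, and the number of modes is as much a source of complexity as the dimension.

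\paragraph*{Notations}
The indicator of a set or condition $E$ is $\I{E}$. Norms are Euclidean, and an affine function is identified with its vector of coefficients. We write $\g\lambda>0$ when all entries of $\g\lambda$ are positive. Points of $\R^d$ are in general position if any $d+1$ of them are affinely independent.

\section{Problem formulation}
\label{sec:problem}

We use the model class of \cite{Lauer15}. A linear classifier is given by affine functions $h_1,\dots,h_n$ on $\R^d$, called scores, through
$$
h(\g x)=\argmax_{1\leq j\leq n}h_j(\g x),
$$
where ties go to the smallest index. A PWA model consists of such a classifier and of affine submodels $f_1,\dots,f_n$.

\begin{problem}[Least squares PWA regression]\label{pb:PWA}
Given $(\g x_i,y_i)\in\QR^d\times\QR$, $i=1,\dots,N$, find a PWA model with $n$ modes and rational coefficients that minimizes
$$
J=\sum_{i=1}^N\big(y_i-f_{h(\g x_i)}(\g x_i)\big)^2 .
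$$
\end{problem}

The integers $n$ and $d$ are fixed, so that an algorithm and the constants in its running time may depend on them arbitrarily. Time is measured on a deterministic random access machine.

Call a formula in conjunctive normal form \emph{$k$-sparse} if each clause has at most $k$ literals and each variable occurs in at most $k$ clauses. By the sparsification lemma \cite{IPZ01,IP01}, the Strong Exponential Time Hypothesis is equivalent to the following statement.

\begin{assumption}[SETH]\label{ass:seth}
For every $\epsilon>0$ there is an integer $k$ such that the satisfiability of $k$-sparse formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$.
\end{assumption}

\section{SETH-hardness}
\label{sec:hard}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:seth}, for every $\epsilon>0$ there is $P_0$ with the following property. If $n\geq2$, $d\geq2$ and $P=(n-1)(d+1)\geq P_0$, then no algorithm solves Problem~\ref{pb:PWA} in time $O(N^{(1-\epsilon)P})$. This remains true for regression vectors in general position and numbers of $O(\log N)$ bits.
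\end{theorem}

The reduction goes through an intermediate problem with parameters $r$, $q$ and $\kappa\geq 1$.

\begin{problem}[Diagonal singularity]\label{pb:diag}
An instance consists of a matrix $B\in\QR^{r\times r}$, a number $\gamma>0$, and finite nonempty lists $L_{sl}\subset\QR$ for $1\leq s\leq r$, $1\leq l\leq q$. The entries of each list are at least $\gamma$ apart. A \emph{selection} $\g a$ picks one $a_{sl}$ in each $L_{sl}$, and $T(\g a)$ is the diagonal matrix with entries $T_s=\sum_la_{sl}$. Distinguish between two cases:
\begin{itemize}
\item the instance is \emph{singular} if $\|(T(\g a)-B)\g\lambda\|\leq\gamma^3$ for some $\g a$ and some $\g\lambda\in[1/\kappa,\kappa]^r$;
\item it is \emph{regular} if $\|(T(\g a)-B)\g\lambda\|\geq\gamma\|\g\lambda\|$ for all $\g a$ and all $\g\lambda\in\R^r$.
\end{itemize}
\end{problem}

Sect.~\ref{sec:fields}--\ref{sec:sat} reduce satisfiability to Problem~\ref{pb:diag}. Sect.~\ref{sec:frames} reduces Problem~\ref{pb:diag} to Problem~\ref{pb:PWA}, given a geometric object that we call a frame. Sect.~\ref{sec:larged}--\ref{sec:largen} build frames with $rq=(1-o(1))P$.

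\subsection{Packing Boolean vectors into numbers}
\label{sec:fields}

Let $K$ be a totally real number field of degree $m$, with ring of integers $\Z_K$ and embeddings $\sigma_1,\dots,\sigma_m:K\to\R$. The \emph{size} of $\alpha\in K$ is $\max_i|\sigma_i(\alpha)|$. A nonzero $\alpha\in\Z_K$ satisfies $\prod_i|\sigma_i(\alpha)|\geq1$. Hence, if its size is at most $R$, then
\begin{equation}\label{eq:sep}
|\sigma_i(\alpha)|\geq R^{1-m},\qquad i=1,\dots,m .
\end{equation}
Its size is also at least $1$. By packing unit cubes, at most $(2R+1)^m$ elements of $\Z_K$ have size at most $R$.

We use one deep result: the Hilbert $2$-class field tower of $\QR(\sqrt{2\cdot3\cdot5\cdot7\cdot11\cdot13\cdot17\cdot19})$ is infinite \cite{GS64,Roquette67}. Its steps are abelian $2$-extensions, unramified at all finite and infinite places. Splitting them into quadratic steps gives totally real fields
\begin{equation}\label{eq:tower}
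\QR=K_0\subset K_1\subset K_2\subset\cdots,\qquad [K_j:\QR]=2^j,\qquad \operatorname{disc}K_j\leq\rho^{2^j},
\end{equation}
with $\rho=6229$.

\begin{lemma}\label{lem:cover}
If $\operatorname{disc}K\leq\rho^m$, then for every $\g y\in\R^m$ there is $\alpha\in\Z_K$ with $|\sigma_i(\alpha)-y_i|\leq2\rho$ for all $i$.
\end{lemma}

\begin{proof}
The embeddings map $\Z_K$ to a lattice $\mathcal L\subset\R^m$. Its dual $\mathcal L^*$ is the image of the inverse different, so every nonzero $\g\xi\in\mathcal L^*$ has $\prod_i|3\rho\xi_i|\geq3^m$. Let $\Pi(\g\xi)=\prod_i\max(1,|3\rho\xi_i|)$. Each unit cube of the integer grid contains at most one point of $3\rho\mathcal L^*$, and therefore
$$
\sum_{\g\xi\neq\g0}\Pi(\g\xi)^{-4}\leq9^{-m}\sum_{\g\xi}\Pi(\g\xi)^{-2}\leq9^{-m}(2+\pi^2/3)^m<1 .
$$
Let $F$ be the fourfold convolution of the uniform density on $[-3\rho/2\pi,3\rho/2\pi]^m$. It is continuous and supported in $[-2\rho,2\rho]^m$. Its Fourier transform is $\prod_i(\sin(3\rho\xi_i)/(3\rho\xi_i))^4$, which equals $1$ at the origin and is at most $\Pi(\g\xi)^{-4}$. Poisson summation gives $\sum_{\g u\in\mathcal L}F(\g u-\g y)>0$.
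\end{proof}

\begin{lemma}\label{lem:field}
Let $m$ be a power of $2$, and let $A\geq1$ and $R\geq A+5\rho$ be integers. In time $R^{O(m)}$, with an absolute constant in the exponent, one can compute a totally real field $K$ of degree $m$, all elements of $\Z_K$ of size at most $R$, and, for each $S\subseteq\{1,\dots,m\}$, an element $\alpha_S\in\Z_K$ with
\begin{equation}\label{eq:alpha}
1\leq\sigma_i(\alpha_S)-A\I{i\in S}\leq5\rho,\qquad i=1,\dots,m .
\end{equation}
\end{lemma}

\begin{proof}
Call a tower over $\QR$ \emph{admissible} if each step adjoins a square root $\delta$ of a totally positive nonsquare integer of size at most $100\rho^2$.

The tower \eqref{eq:tower} is admissible. Indeed, take two embeddings of $K_{j+1}$ that agree on $K_j$. Lemma~\ref{lem:cover} gives an integer $\alpha$ of size at most $5\rho$ that is positive under one and negative under the other. If $\bar\alpha$ is its conjugate over $K_j$, we can take $\delta=\alpha-\bar\alpha$. Moreover, Lemma~\ref{lem:cover} with $y_i=A\I{i\in S}+2\rho+1$ shows that the field of degree $m$ in \eqref{eq:tower} contains all the required $\alpha_S$.

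In an admissible tower, the integers of bounded size can be listed recursively. An integer $\alpha$ of size at most $R$ in $K'(\delta)$ equals $(a+b/\delta)/2$, where $a=\alpha+\bar\alpha$ and $b=\delta(\alpha-\bar\alpha)$ are integers of $K'$ of size at most $20\rho R$. We form all these candidates and keep the integers of size at most $R$. At depth $t$ of the recursion, the list has at most $(2(20\rho)^tR+1)^{m/2^t}=R^{O(m)}$ elements.

Each operation takes time polynomial in $m\log R$. To see this, represent elements in the basis formed by the products of the adjoined roots. These are integers of size $m^{O(1)}$, so Cramer's rule for the trace form bounds the bit length of the coordinates polynomially. Integrality is read from the characteristic polynomial, and comparisons need only polynomial precision by \eqref{eq:sep}.

There are at most $(200\rho^2+1)^m$ admissible towers of degree $m$. We generate them level by level from these lists, which also reveal the squares. We return the first one whose top field contains an element satisfying \eqref{eq:alpha} for every $S$.
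\end{proof}

\subsection{From formulas to matrices}
\label{sec:sat}

In this subsection and the next, $n,d,k,r,q$ are fixed and $\nu$ is large. Implied constants may depend on the fixed parameters, and $o(\cdot)$ refers to $\nu\to\infty$.

\begin{proposition}\label{prop:sat}
For every $k$ there is a constant $c_k$ such that the following holds for all $r\geq2k^2+2$ and $q\geq1$, with a suitable constant $\kappa$. From a $k$-sparse formula with $\nu$ variables, one can compute in time $O(2^{c_k\nu\log(rq)/r})$ a collection of instances of Problem~\ref{pb:diag} such that:
\begin{enumerate}
\item the lists have at most $M=\Theta\big(2^{\nu/((r-1-k^2)q)}\big)$ entries, all numbers have $O(\nu)$ bits, and $\gamma\leq4^{-\nu}$;
\item if the formula is satisfiable, some instance is singular;
\item otherwise, every instance is regular.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Layout.} We may assume that no clause is empty or repeats a variable. Color the variables greedily with $\chi=k^2$ colors so that those of a clause have distinct colors. Cut the color classes into \emph{groups} of at most $\mu=\lceil\nu/(r-1-\chi)\rceil$ variables. At most $r-1$ groups are needed. Add empty groups of any color to obtain groups $1,\dots,r-1$. Each clause visits distinct groups, which we order by increasing color.

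A clause shares a group with fewer than $k^2\mu$ other clauses. Let $m$ be the power of $2$ in $[k^2\mu,2k^2\mu)$. Greedily assign to each clause a \emph{column} in $\{1,\dots,m\}$ so that every group is visited by at most one clause of each column.

Apply Lemma~\ref{lem:field} with $A=10\rho q(4r)^\chi$ and $R=A^{2\chi+1}$, and put $\beta_S=\alpha_S/A$. As $m\leq2k^2(2\nu/r+1)$, the time $R^{O(m)}$ is within the stated bound. The same will be true of the remaining steps.

\emph{Lists.} Cut group $s$ into $q$ parts of at most $\lceil\mu/q\rceil$ variables, and let $M=2^{\lceil\mu/q\rceil}$. For each assignment of the variables of part $l$, put $\beta_S$ in $L_{sl}$, where $S$ is the set of columns of the clauses having a literal made false by this assignment. Finally, let $L_{r1}=\{1\}$ and $L_{rl}=\{0\}$ for $l>1$, so that $T_r=1$.

Every selection comes from an assignment of all variables, and conversely. Let $s<r$. If a clause of column $i$ has a false literal in group $s$, then $\sigma_i(T_s)\in[1,2]$. Otherwise, $\sigma_i(T_s)\in[1/A,5\rho q/A]$.

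\emph{Evaluation of the formula.} For each group $s$, let $F(s)$ and $E(s)$ be the sets of columns in which $s$ is the first and the last group of a clause. Write $s'\prec s$ if $s'$ has a smaller color than $s$, and in that case let $S(s,s')$ be the set of columns in which a clause visits $s$ right after $s'$. Given a selection, define recursively
\begin{equation}\label{eq:rec}
u_s=T_s\Big(\beta_{F(s)}+\sum_{s'\prec s}\beta_{S(s,s')}u_{s'}\Big),\qquad Z=\sum_{s<r}\beta_{E(s)}u_s .
\end{equation}
Then $Z$ is a sum of at most $r^\chi$ products, one for each chain $s_1\prec\dots\prec s_t$. Each product has $2t+1\leq2\chi+1$ factors, so $RZ\in\Z_K$. Chains of length one give $\sigma_i(Z)\geq A^{-3}$.

Under $\sigma_i$, each factor is either large, in $[1,2]$, or small, in $[1/A,5\rho q/A]$. A group is visited by at most one clause of column $i$. Hence all factors of a product are large exactly when its chain is the sequence of groups of a violated clause of column $i$. If some clause is violated, then $\sigma_i(Z)\geq1$ for some $i$. If none is, then $\sigma_i(Z)\leq r^\chi4^\chi\cdot5\rho q/A=1/2$ for all $i$. Thus the assignment satisfies the formula if and only if $Z$ belongs to
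$$
\mathcal Z=\{\zeta\in R^{-1}\Z_K:\ A^{-3}\leq\sigma_i(\zeta)\leq1/2\text{ for all }i\}.
$$
This set is obtained from the list of Lemma~\ref{lem:field}. We create one instance for each $\zeta\in\mathcal Z$.

\emph{Matrices.} From now on, view $K$ inside $\R$ through $\sigma_1$. Let $C$ be the $r\times r$ matrix whose nonzero entries are
$$
C_{ss'}=\beta_{S(s,s')}\ \ (s'\prec s),\qquad C_{sr}=\beta_{F(s)},\qquad C_{rs}=\beta_{E(s)}/\zeta\qquad(s<r).
$$
The entries of $C$ and of $T=T(\g a)$ are $O(1)$. With $\g u=(u_1,\dots,u_{r-1},1)^T$, \eqref{eq:rec} reads $(\mathrm{Id}-TC)\g u=(0,\dots,0,1-Z/\zeta)^T$. The leading block of order $r-1$ of $\mathrm{Id}-TC$ is unitriangular when the groups are sorted by color, so
$$
\det(\mathrm{Id}-TC)=1-Z/\zeta .
$$
If $Z\neq\zeta$, then \eqref{eq:sep} applied to $R(Z-\zeta)$ bounds the absolute value of this determinant below by $2^{-O(\nu)}$. It bounds the gaps within each list in the same way. Choose $\gamma=2^{-c\nu}$, with an integer constant $c\geq2$ so large that these gaps are at least $2\gamma$ and that the least singular value of $\mathrm{Id}-TC$ is at least $\sqrt\gamma$ whenever $Z\neq\zeta$.

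Round the lists and $C$ to rationals of $O(\nu)$ bits, with error $O(\gamma^4)$. Write $T'$ and $C'$ for the resulting matrices. We make $C'$ invertible by adding $t\gamma^4\mathrm{Id}$ for some $t\in\{0,\dots,r\}$. The instance consists of the rounded lists, $\gamma$ and $B=C'^{-1}$.

If the formula is satisfiable, some selection has $Z=\zeta$ for some $\zeta\in\mathcal Z$, and then $TC\g u=\g u$. The entries of $C\g u$ lie between $1/A$ and a constant. Hence $\g\lambda=C'\g u$ belongs to $[1/\kappa,\kappa]^r$ for a constant $\kappa$, and
$$
(T'-B)\g\lambda=T'C'\g u-\g u=O(\gamma^4).
$$
If the formula is unsatisfiable, then $Z\neq\zeta$ for all selections and all $\zeta\in\mathcal Z$. For any $\g\lambda$,
$$
\|(T'-B)\g\lambda\|=\|(T'C'-\mathrm{Id})B\g\lambda\|\geq\big(\sqrt\gamma-O(\gamma^4)\big)\|\g\lambda\|/\|C'\|\geq\gamma\|\g\lambda\| .\qedhere
$$
\end{proof}

\subsection{From matrices to data}
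\label{sec:frames}

Let $n'\leq n$, and let $V$ be the space of tuples $H=(h_1,\dots,h_{n'})$ of affine functions on $\R^d$ with $h_{n'}=0$. Any tuple of scores is viewed in $V$ after subtracting its last entry.

A \emph{pin} $i$ consists of two modes $j_i\neq j_i'$, a point $\g p_i$ and a direction $\g v_i$. We write $g_i^H=h_{j_i}-h_{j_i'}$, and say that $H$ \emph{meets} the pin if $g_i^H(\g p_i)=0$. The next definition describes pins that leave $r$ degrees of freedom to the scores, and whose small displacements act on these through an arbitrary $r\times r$ matrix.

\begin{definition}[Frame]
An $(r,q)$-frame consists of a finite set $I$ of pins involving all $n'$ modes, of $r$ distinct \emph{closing} pins $i_1,\dots,i_r\in I$, and of linearly independent $H_1,\dots,H_r\in V$. Write $H(\g\lambda)=\sum_s\lambda_sH_s$. A \emph{move of type $(s,s')$} consists of $\dot H\in V$ and of displacements $\dot{\g p}_i\in\R^d$ such that
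\begin{equation}\label{eq:move}
\lambda_{s'}\,g_i^{\dot H}(\g p_i)+\nabla g_i^{H(\g\lambda)}\cdot\dot{\g p}_i=\lambda_{s'}\I{i=i_s}\qquad\text{for all }i\in I,\ \g\lambda\in\R^r .
\end{equation}
All these objects are rational, and we require the following.
\begin{description}
\item[(F1)] Every $H(\g\lambda)$ meets all pins. Every $H\in V$ that meets all non-closing pins is of the form $H(\g\lambda)$.
\item[(F2)] If $\g\lambda>0$, then for each $i$ the largest scores of $H(\g\lambda)$ at $\g p_i$ are exactly those of $j_i$ and $j_i'$, and $\nabla g_i^{H(\g\lambda)}\cdot\g v_i<0$.
\item[(F3)] There is a move of every type. In addition, there are $rq$ distinct pins $i_{sl}$, $s\leq r$, $l\leq q$, each with a move of type $(s,s)$ that displaces only this pin, by a nonzero multiple of its direction.
\end{description}
\end{definition}

\begin{proposition}\label{prop:data}
Suppose that an $(r,q)$-frame exists in $\R^d$ with $n'\leq n$ modes. From an instance produced by Proposition~\ref{prop:sat}, one can compute in time $M\nu^{O(1)}$ a threshold $J^*$ and a set of $N=\Theta(\nu^2M)$ data, in general position and with numbers of $O(\nu)$ bits. The minimum in Problem~\ref{pb:PWA} is at most $J^*$ if the instance is singular, and exceeds $J^*$ if it is regular.
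\end{proposition}

\begin{proof}
\emph{Displaced pins.} Let $\Lambda=2^{O(\nu)}$ be a positive integer bounding the absolute values of the entries of $B$ and of the lists. Put $\theta=\gamma^3/\Lambda^2$ and $\eta=\theta\gamma^2$. For a selection $\g a$, add up the moves of the pins $i_{sl}$ with coefficients $\theta a_{sl}$, and one fixed move of each type $(s,s')$ with coefficient $-\theta B_{ss'}$. Here a move of type $(s,s')$ adds $\dot{\g p}_i$ to $\g p_i$ and $\lambda_{s'}\dot H$ to $H(\g\lambda)$. This gives
$$
\g p_i(\g a)=\g p_i+O(\gamma^3),\qquad H_{\g a}(\g\lambda)=H(\g\lambda)+O(\gamma^3\|\g\lambda\|),
$$
with $H_{\g a}$ linear. For $i=i_{sl}$, the point $\g p_i(\g a)$ depends only on $a_{sl}$. Its possible values lie on a line of direction $\g v_i$, at mutual distances $\Omega(\theta\gamma)$. For the other pins it does not depend on $\g a$.

Define $\Phi_{\g a}H=(g_i^H(\g p_i(\g a)))_{i\in I}$. Let $\mathcal E:\R^r\to\R^I$ place a vector on the closing pins and put zeros elsewhere. The second-order terms are $O(\theta^2\Lambda^2\|\g\lambda\|)$, so (F1) and \eqref{eq:move} give
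\begin{equation}\label{eq:expansion}
\Phi_{\g a}H_{\g a}(\g\lambda)=\theta\,\mathcal E\,(T(\g a)-B)\g\lambda+O(\theta\gamma^3\|\g\lambda\|).
\end{equation}

\emph{Clusters.} A \emph{cluster} around a point is a set of $nd+1$ rational points in general position whose convex hull contains that point in its interior. By (F2) and compactness, we can fix $\tau>0$ and small clusters around $\g p_i-\tau\g v_i$ and $\g p_i+\tau\g v_i$ on which $j_i$ and $j_i'$, respectively, have the unique largest score of $H(\g\lambda)$ for all $\g\lambda\in[1/\kappa,\kappa]^r$. We say that these clusters belong to $j_i$ and $j_i'$.

For each remaining mode $j>n'$, add a fixed score $c(2b_jz-b_j^2)$, where $z$ is the first coordinate. Take the $b_j$ distinct and so large that these scores are negative at all pins and clusters. For $c$ large, mode $j$ has the unique largest score near a point with $z=b_j$, and we give it a cluster there. Let $h_1^0,\dots,h_n^0$ be the scores for $\g\lambda=(1,\dots,1)$. They are pairwise distinct. None of these choices depends on the instance.

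\emph{Data.} Let $Y=\nu M$, $W=\nu^2M$, $G=Y^2$, $Y_i=Y/(j_i-j_i')$ and $f_j^0=Gh_j^0+j$. The data are the following.
\begin{itemize}
\item Each point $\g x$ of a cluster of mode $j$ appears $W$ times, with output $f_j^0(\g x)$.
\item For each pin $i$ and each possible value $\g p$ of $\g p_i(\g a)$, there is a \emph{pair} of data
$$
\big(\g p-\eta\g v_i,\ Gh^0_{j_i}(\g p_i)+Y_i\big),\qquad\big(\g p+\eta\g v_i,\ Gh^0_{j_i}(\g p_i)-Y_i\big).
$$
\end{itemize}
Finally, add $\xi\cdot(t,t^2,\dots,t^d)$ to the $t$-th regression vector, for $t=1,\dots,N$. The determinant that tests the affine independence of $d+1$ of the vectors is a polynomial in $\xi$. Its coefficients have $O(\nu)$ bits and the leading one is a nonzero Vandermonde determinant. Thus $\xi=2^{-c'\nu}$, with a large constant $c'$, ensures general position and moves each vector by at most $\theta\gamma^3$.

If a model predicts $Gh^0_{j_i}(\g p_i)+e$ and $Gh^0_{j_i}(\g p_i)+e'$ on a pair, this pair costs
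\begin{equation}\label{eq:pair}
2Y_i^2-2Y_i(e-e')+e^2+e'^2 .
\end{equation}
Let $J_0$ be the sum of the terms $2Y_i^2$ over all pairs, and set $J^*=J_0-2Y|I|+Y$. A pair is \emph{split} if its two points get different modes. Below we use that $MYG\gamma^3=o(1)$ and $W(G\gamma^3)^2=o(1)$, which follow from $M\leq2^\nu$ and $\gamma\leq4^{-\nu}$.

\emph{Singular instances.} Let $\g a$ and $\g\lambda$ witness singularity. Use the scores $H_{\g a}(\g\lambda)$, completed as above, and the submodels $f_j^0$. Each cluster gets its own mode, and the clusters cost $o(1)$. Only the modes $j_i$ and $j_i'$ occur on the pairs of pin $i$. By \eqref{eq:expansion}, the difference of their scores at $\g p_i(\g a)$ is $O(\theta\gamma^3)=o(\eta)$. By (F2), it decreases along $\g v_i$ at a rate bounded away from zero.

So the pair around $\g p_i(\g a)$ is split, with $e-e'=j_i-j_i'+O(G\gamma^3)$. The other pairs are not split and have $e-e'=O(G\gamma^3)$. All $e$ and $e'$ are $O(1)$. By \eqref{eq:pair}, $J=J_0-2Y|I|+O(M)\leq J^*$. The largest score is unique at every data point, so the scores can be taken rational.

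\emph{Models with $J\leq J^*$.} We show that such a model splits a pair at every pin. All its residuals are $O(Y\sqrt M)=o(G)$. Take one copy of each point of a cluster of mode $j$. Some $d+1$ of them are fitted by the same submodel, which is therefore within $o(G)$ of $f_j^0$. The $f_j^0$ are $\Omega(G)$ apart, so after renumbering the modes,
$$
\delta:=\max_j\|f_j-f_j^0\|=o(G).
$$
Every cluster point then gets its own mode, and every point of a pair of pin $i$ gets $j_i$ or $j_i'$, since any other mode would leave a residual $\Omega(G)$.

Let $H\in V$ be given by the first $n'$ scores of the model. Both modes of pin $i$ occur, so $g_i^H$ is not constant. By convexity, it is nonnegative on a ball of constant radius around $\g p_i-\tau\g v_i$, and nonpositive on such a ball around $\g p_i+\tau\g v_i$. Hence $-\nabla g_i^H\cdot\g v_i=\Omega(\|\nabla g_i^H\|)$. The points of the pairs of pin $i$ were $\Omega(\eta)$ apart on a line of direction $\g v_i$ before being moved by $o(\eta)$. So $g_i^H$ is strictly decreasing along their sequence. At most one pair of pin $i$ is split, and its first point then has mode $j_i$.

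Let $t$ be the number of split pairs. A split pair has $e-e'=j_i-j_i'+O(\delta+G\gamma^3)$, and any other pair has $e-e'=O(G\gamma^3)$. The clusters cost at least $c''W\delta^2-o(1)$ for a constant $c''>0$. By \eqref{eq:pair},
$$
J\geq J_0-2Yt+c''W\delta^2-O(Y\delta)-o(1)\geq J_0-2Yt-O(Y^2/W).
$$
Since $Y^2/W=M=o(Y)$ and $J\leq J^*$, we get $t=|I|$.

\emph{Regular instances.} Suppose again that $J\leq J^*$. The split pairs define a selection $\g a$. Each $g_i^H$ vanishes within $O(\eta)$ of $\g p_i(\g a)$, so $\|\Phi_{\g a}H\|=O(\eta\|H\|)$, with $H\neq0$. Fix a complement $V'$ of the span of $H_1,\dots,H_r$. For large $\nu$ we can write $H=H_{\g a}(\g\lambda)+H'$ with $H'\in V'$.

By (F1), the equations of the undisplaced non-closing pins define an injective map on $V'$. The non-closing rows of $\Phi_{\g a}$ differ from this map by $O(\gamma^3)$, so they send $H'$ to a vector of norm $\Omega(\|H'\|)$. With \eqref{eq:expansion}, this gives $\|H'\|=O(\eta(\|\g\lambda\|+\|H'\|))$. Hence $\|H'\|=O(\eta\|\g\lambda\|)$ and $\g\lambda\neq\g0$. The closing rows of \eqref{eq:expansion} now give
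$$
\|(T(\g a)-B)\g\lambda\|=O(\eta/\theta)\|\g\lambda\|=O(\gamma^2)\|\g\lambda\|<\gamma\|\g\lambda\| .
$$
The instance is therefore not regular.
\end{proof}

\subsection{Frames for a large dimension}
\label{sec:larged}

\begin{proposition}\label{prop:larged}
Let $b,q\geq1$ be integers and $r=(n-1)b$. If $d\geq2+r+bq$, there is an $(r,q)$-frame in $\R^d$ with $n$ modes.
\end{proposition}

\begin{proof}
Index $\{1,\dots,r\}$ by the pairs $s=(j,a)$ with $j<n$ and $a\leq b$. Name the first coordinates $z,t,\xi_1,\dots,\xi_r$ and call the others \emph{spare}. Among the spare ones, single out $\omega_{al}$ for $a\leq b$ and $l\leq q$. We write $\g e_z,\g e_t,\dots$ for the corresponding unit vectors. Define $H(\g\lambda)$ by $h_n=0$ and
\begin{equation}\label{eq:scores}
h_j=\Big(\sum_s\lambda_s\Big)(2jz-j^2-t)+\sum_s\lambda_s\xi_s,\qquad j<n .
\end{equation}
Let $\g o_j=j\g e_z+j^2\g e_t$ and $\g o_j'=(j+\frac12)\g e_z$. The pins are:
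\begin{itemize}
\item between $j<n$ and $n$, the points $\g o_j$, $\g o_j+\frac14(\g e_z+2j\g e_t)$, $\g o_j+\g e_t+\sum_s\g e_{\xi_s}$, and $\g o_j+\g e_\omega$ for each spare coordinate $\omega$;
\item between $j$ and $j+1<n$, the points $\g o_j'$ and $\g o_j'+\g e_{\xi_s}$ for all $s$;
\item between $j$ and $n$, the closing pin of $s=(j,a)$, at $\g o_j+\sum_l\g e_{\omega_{al}}$.
\end{itemize}
For $s=(j,a)$, the pin $i_{sl}$ is the non-closing pin at $\g o_j+\g e_{\omega_{al}}$, with direction $-\g e_{\xi_s}$. The other pins involving mode $n$ have direction $\g e_t$, and the remaining ones have direction $\g e_z$.

The scores \eqref{eq:scores} meet all pins. Conversely, the first family forces each $h_j$ to have the form \eqref{eq:scores} with its own vector $\g\lambda^{(j)}$, and the second forces $\g\lambda^{(j)}=\g\lambda^{(j+1)}$. This is (F1).

For $\g\lambda>0$, the largest of $h_1,\dots,h_{n-1}$ are those whose index is nearest to $z$. Their value is zero at the first and third families and positive at the second. The derivatives along the chosen directions are $-\lambda_s$, $-\sum_s\lambda_s$ and $-2\sum_s\lambda_s$. This is (F2).

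A move of type $(s,s')$ is given by $\dot H=0$ and the displacement of the closing pin of $s$ by $\g e_{\xi_{s'}}$. For the pin $i_{sl}$ with $s=(j,a)$, let $\dot H$ have $j$-th score $\omega_{al}$ and all other scores zero. Then $g_i^{\dot H}(\g p_i)$ equals $1$ at $i_{sl}$ and at the closing pin of $s$, and vanishes at all other pins. Displacing $i_{sl}$ by $-\g e_{\xi_s}$ yields \eqref{eq:move}. This is (F3).
\end{proof}

\subsection{Frames for many modes}
\label{sec:largen}

In a low dimension there is no room for the coordinates $\xi_s$. We store the $\lambda_s$ instead as the tensions of $r$ closed polygons, in the spirit of Maxwell's correspondence between plane stresses and polyhedral surfaces \cite{Maxwell64}.

\begin{proposition}\label{prop:largen}
For all $d\geq2$ and $r,b\geq1$, there is an $(r,2b(d+1))$-frame in $\R^d$ with $n'=2br+r^2+(r+1)^2$ modes.
\end{proposition}

\begin{proof}
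\emph{The partition.} Let $z,t$ be the first two coordinates. Choose an integer $L$ and a rational convex piecewise affine function $f$ on $\R$, with breakpoints exactly $0,1,\dots,b$, such that $f\leq-r$ on $[0,b]$ and $f>0$ outside $(-L,L)$. Define the convex functions
$$
\varphi_s(z,t)=\max\{0,\ f(z-2Ls)+|t-s|\},\qquad s=1,\dots,r .
$$
In the plane, $\varphi_s$ vanishes on a convex polygon $\Gamma_s$, and these polygons lie in disjoint vertical strips. The function $\varphi_s$ bends along the boundary of $\Gamma_s$ and along one ray leaving each vertex. There are $b+1$ rays going up, $b+1$ going down, and two horizontal rays at height $s$.

The vertical rays of $\varphi_s$ lie in $|t-s|\geq r$, so they meet no horizontal ray. The only crossings are those of a horizontal ray of $\varphi_{s'}$ with the boundary of $\Gamma_s$, $s\neq s'$, at two points that are not vertices. Cut all sides and rays at the crossings and call the pieces \emph{edges}.

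The edges divide the plane into cells. There are $r$ cells in each polygon, and $r+1$ in each of the $r+1$ gaps before, between and after the polygons. In addition, each polygon has $2b$ \emph{teeth}, each bounded by one side and two consecutive vertical rays. These $n'$ cells are the modes, and $H_s$ is the tuple of the affine pieces of $\varphi_s$ on them. Each edge $e$ comes from a single $\varphi_s$. If $\ell_e\neq0$ is the difference of the two pieces of $\varphi_s$ along $e$, the corresponding difference for $H(\g\lambda)$ is $\lambda_s\ell_e$. In particular, the $H_s$ are linearly independent.

\emph{The pins.} Each pin is placed on an edge and joins the two adjacent cells. On each vertical ray, put one pin at distance $1$ from the vertex, with the other coordinates zero; there $\varphi_s=1$. The closing pin of $s$ is the one on the leftmost upward ray of $\Gamma_s$. On every other edge $e$, put $d$ affinely independent pins in $\operatorname{relint}(e)\times\R^{d-2}$.

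A tooth thus has $d+2$ pins. The line through its two ray pins is parallel to, and disjoint from, the hyperplane containing its $d$ side pins. A generic choice of the side pins therefore puts all $d+2$ in general position. Choose each direction $\g v_i$ so that the corresponding $\ell_e$ decreases along it.

For $\g\lambda>0$, the function $\sum_s\lambda_s\varphi_s$ is convex and bends along every edge. It is the maximum of its pieces, and each piece attains this maximum exactly on its own closed cell. This gives (F2).

\emph{Proof of (F1).} Every $H(\g\lambda)$ meets all pins, by continuity of the $\varphi_s$. Conversely, let $H$ meet all non-closing pins. Across each edge $e$ other than a vertical ray, its scores differ by $\tau_e\ell_e$ for some number $\tau_e$. The score differences around any point sum to zero. We examine three kinds of points.
\begin{itemize}
\item At a crossing, the two functions $\ell_e$ involved are independent, so $\tau_e$ takes the same value on opposite edges.
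\item At the origin of a horizontal ray, the three functions $\ell_e$ satisfy only one linear relation up to scale, so the three values $\tau_e$ are equal.
\item At the origin of a non-closing vertical ray, the two outer scores exceed the inner one by $\tau_e\ell_e$ and $\tau_{e'}\ell_{e'}$. Both $\ell_e$ and $\ell_{e'}$ equal $1$ at the pin of the ray, so $\tau_e=\tau_{e'}$.
\end{itemize}
The boundary of $\Gamma_s$ stays connected when one vertex is removed. Hence $\tau_e$ has a common value $\lambda_s$ on all these edges of $\varphi_s$. The tuple $H-H(\g\lambda)$ has equal scores across all such edges. Going around the origin of each vertical ray shows that it also has equal scores across that ray. So $H=H(\g\lambda)$ in $V$.

\emph{Proof of (F3).} A function that is affine on each cell defines an element of $V$, which meets every pin where the function is continuous. Also, at a pin on an edge of $\varphi_{s'}$, a displacement along $\g v_i$ can contribute any multiple of $\lambda_{s'}$ to \eqref{eq:move}. To obtain a move of type $(s,s')$, it thus suffices to find $\dot H$ that misses the closing pin of $s$ and otherwise misses only pins on edges of $\varphi_{s'}$. We then rescale $\dot H$ and displace those other pins.

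For $s'<s$, take $\dot H=\varphi_s\I{U}$ with $U=\{z>2Ls,\ t>s'\}$. For $s'>s$, use $U=\{z<2Ls,\ t>s'\}$. The corner of $U$ is inside $\Gamma_s$, where $\varphi_s=0$. Outside $\Gamma_s$, the boundary of $U$ consists of the closing ray of $s$ and part of a horizontal ray of $\varphi_{s'}$. So $\dot H$ is affine on each cell and misses only the allowed pins.

It remains to find the pins $i_{sl}$. Go clockwise around $\Gamma_s$, starting from the closing ray. To each tooth, attach its $d$ side pins and the pin of the ray that follows it. This gives $2b(d+1)$ distinct non-closing pins. For each of them we give $\dot H$ missing only that pin and the closing pin of $s$.

For a ray pin, take $\varphi_s\I{U}$, where $U$ is the part of the exterior of $\Gamma_s$ between the closing ray and this ray. For a side pin, take the affine function that vanishes at the other $d-1$ side pins and at the preceding ray pin, and equals $1$ at the following ray pin. Use it as the score of the tooth, with all other scores zero. Then add the multiple of the previous element $\varphi_s\I{U}$ that makes the sum meet the following ray pin.

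In both cases the closing pin is missed. By (F1), the chosen pin is then missed too, so its displacement is nonzero.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $o(1)$ refers to $P\to\infty$, uniformly in $n$ and $d$. If $n\leq\sqrt d$, apply Proposition~\ref{prop:larged} with
$$
b=\lceil d^{1/4}\rceil,\qquad r=(n-1)b,\qquad q=\lfloor(d-2-r)/b\rfloor .
$$
If $n>\sqrt d$, apply Proposition~\ref{prop:largen} with
$$
r=\lceil n^{1/4}\rceil,\qquad b=\lfloor(n-r^2-(r+1)^2)/(2r)\rfloor,\qquad q=2b(d+1).
$$
In both cases, for large $P$ we obtain an $(r,q)$-frame with at most $n$ modes such that
\begin{equation}\label{eq:params}
rq=(1-o(1))P,\qquad\log(rq)/r=o(1).
\end{equation}

We may assume $\epsilon<1/2$. Take $k$ from Assumption~\ref{ass:seth} applied to $\epsilon/2$. Suppose that, for some fixed $n$ and $d$, an algorithm solves Problem~\ref{pb:PWA} in time $O(N^{(1-\epsilon)P})$. Given a $k$-sparse formula, apply Proposition~\ref{prop:sat}, convert each instance by Proposition~\ref{prop:data}, and run the algorithm. The data are in general position and their numbers have $O(\nu)=O(\log N)$ bits. The formula is satisfiable if and only if some minimum is at most its threshold.

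The total time is $\nu^{O(1)}2^{w\nu}$, where
$$
w=\frac{c_k\log(rq)}{r}+\frac{(1-\epsilon)P}{(r-1-k^2)q}.
$$
By \eqref{eq:params}, $w<1-\epsilon/2$ as soon as $P$ exceeds a bound depending only on $\epsilon$. This contradicts Assumption~\ref{ass:seth}.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, no algorithm finds in time $O(N^{(1-\epsilon)P})$ an $n$-class linear classifier with the fewest errors on $N$ labeled points of $\QR^d$.
\end{corollary}

\begin{proof}
In the proof of Proposition~\ref{prop:data}, keep only the pairs, without the final perturbation, and label their two points $j_i$ and $j_i'$. The classes of a linear classifier are convex, so at most one pair per pin is free of errors. The number of errors is therefore at least the number of pairs minus $|I|$. The scores $H_{\g a}(\g\lambda)$ attain this bound for a singular instance. Conversely, a classifier attaining it splits a pair correctly at each pin, and the last part of that proof shows that the instance is not regular. We conclude as for Theorem~\ref{thm:main}.
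\end{proof}

\section{Matching complexity in the number of data}
\label{sec:exact}

For $n=2$, the algorithm of \cite{Lauer15} already matches Theorem~\ref{thm:main}. For larger $n$, it suffices to enumerate classifications in the space of the scores, as Inaba, Katoh and Imai did for clustering \cite{IKI94}.

\begin{theorem}\label{thm:upper}
For fixed $n\geq2$ and $d\geq2$, Problem~\ref{pb:PWA} can be solved with $O(N^P)$ arithmetic operations, whether or not the data are in general position.
\end{theorem}

\begin{proof}
Set $h_n=0$, so that the scores form a vector of $\R^P$. The equations $h_j(\g x_i)=h_{j'}(\g x_i)$ define $O(N)$ hyperplanes through the origin, and the classification of the data is constant on each open cell of their arrangement. Every classification occurs on an open cell: replacing $h_j$ by $h_j-j\tau$, with a small $\tau>0$, removes all ties without changing any label.

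Each open cell is a cone, so it meets one of the two affine hyperplanes where the first coordinate is $\pm1$. These have dimension $P-1\geq2$. The arrangements induced on them have $O(N^{P-1})$ cells and can be built, with a rational point in each cell, in $O(N^{P-1})$ operations \cite{EOS86,ESS93}. For each of these points, we classify the data and solve $n$ linear least squares problems in $O(N)$ operations. The best model found is a global minimizer.
\end{proof}

The restriction $d\geq2$ in Theorem~\ref{thm:main} is necessary. For $d=1$ the classes are intervals, and dynamic programming \cite{Bellman61} solves the problem in $O(nN^2)$ operations.

\section{Conclusions}

Under SETH, the optimal exponent of least squares PWA regression is $(1-o(1))(n-1)(d+1)$ for $d\geq2$, whether $n$, $d$ or both grow. No exact method can therefore remove a constant fraction of the exponent of enumeration in the worst case.

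The result is asymptotic, and the threshold $P_0$ given by the proof is far beyond the sizes met in practice. The exact exponent for small $n$ and $d$ remains open. As in \cite{Lauer15}, the hard data are arbitrary regression vectors, and we have not shown that the same constant holds for the lagged regressors of a single-input trajectory. Finally, the proof uses a classifier whose parameters are independent of the submodels, so the leading constant for arbitrarily switched systems requires another argument.

\begin{thebibliography}{99}\small

\bibitem{Bellman61} R.~Bellman. On the approximation of curves by line segments using dynamic programming. \emph{Communications of the ACM}, 4(6):284, 1961.

\bibitem{Chen20} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{Theory of Computing}, 16(4):1--50, 2020.

\bibitem{EOS86} H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM Journal on Computing}, 15(2):341--363, 1986.

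\bibitem{ESS93} H.~Edelsbrunner, R.~Seidel, and M.~Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM Journal on Computing}, 22(2):418--429, 1993.

\bibitem{GKR09} P.~Giannopoulos, C.~Knauer, and G.~Rote. The parameterized complexity of some geometric problems in unbounded dimension. In \emph{Proc. IWPEC}, 2009.

\bibitem{GS64} E.~S. Golod and I.~R. Shafarevich. On the class field tower. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 28:261--272, 1964.

\bibitem{Guruswami03} V.~Guruswami. Constructions of codes from number fields. \emph{IEEE Transactions on Information Theory}, 49(3):594--603, 2003.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

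\bibitem{IKI94} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{Proc. Symposium on Computational Geometry}, 1994.

\bibitem{Lauer15} F.~Lauer. On the complexity of piecewise affine system identification. \emph{Automatica}, 62:148--153, 2015. arXiv:1509.02348.

\bibitem{Lenstra86} H.~W. Lenstra, Jr. Codes from algebraic number fields. In \emph{Mathematics and Computer Science II}, CWI Monographs 4. North-Holland, 1986.

\bibitem{Maxwell64} J.~C. Maxwell. On reciprocal figures and diagrams of forces. \emph{Philosophical Magazine}, 27:250--261, 1864.

\bibitem{MOP26} A.~Munteanu, S.~Omlor, and J.~M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

\bibitem{Paoletti07} S.~Paoletti, A.~L. Juloski, G.~Ferrari-Trecate, and R.~Vidal. Identification of hybrid systems: a tutorial. \emph{European Journal of Control}, 13(2--3):242--260, 2007.

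\bibitem{Roquette67} P.~Roquette. On class field towers. In J.~W.~S. Cassels and A.~Fr\"ohlich, editors, \emph{Algebraic Number Theory}, chapter IX. Academic Press, 1967.

\bibitem{Williams18} R.~Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In \emph{Proc. SODA}, 2018.

\end{thebibliography}

\end{document}
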